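\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Op}{O_{\prec}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ov}{ov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimality of Belief Propagation from a Small Random Start:\\ Community Detection at Constant Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
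\maketitle

\begin{abstract}
Decelle, Krzakala, Moore and Zdeborov\'a conjectured that randomly initialized belief propagation (BP) recovers two planted communities in a sparse random graph as accurately as any estimator can. At constant degree, the known optimal algorithms use BP only to refine a partition found by another method. We analyze loopy BP itself. We show that for every constant average degree above an absolute constant, and for \emph{every} signal strength above the Kesten--Stigum threshold, BP started from independent Gaussian messages of size $n^{-\gamma}$, $\gamma>1/2$, computes the posterior correlations and attains the Bayes-optimal overlap. It does so after an explicit number $O(\log n)$ of iterations, with no side information, spectral initialization, rescaling or sample splitting. The proof shows that BP leaves its uninformative fixed point along the same path as if it had been given a tiny multiple of the true labels, and that on a tree it corrects this badly calibrated input by itself.
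\end{abstract}

\section{Introduction}
Many inference problems ask for hidden labels on the nodes of a sparse network. The posterior distribution of the labels is a graphical model, and the most accurate estimators are computed from its marginals. A standard way to approximate these marginals is \emph{belief propagation} (BP), which is exact on trees and is run as a heuristic on graphs with cycles.

The basic test case for this heuristic is the two-community \emph{stochastic block model}. Each of $n$ vertices receives an independent uniform label $\sigma_i\in\{\pm1\}$. Given the labels, the edges of a graph $G$ appear independently with probabilities
\begin{equation}\label{eq:model}
\Pr(i\sim j\mid\sigma)=\frac dn\,(1+\theta\sigma_i\sigma_j).
\end{equation}
The average degree $d$ and the affinity $\theta\in(-1,1)$ are known constants, and $n\to\infty$. The labels can be estimated better than by guessing exactly when the signal-to-noise ratio
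\[ \lambda:=d\theta^2 \]
exceeds the \emph{Kesten--Stigum threshold} $1$ \cite{MNS15,Massoulie,MNS18}.

This threshold was predicted by Decelle, Krzakala, Moore and Zdeborov\'a \cite{DKMZ} together with an algorithmic conjecture: whenever $\lambda>1$, BP from a random initialization attains the best possible accuracy. Optimal accuracy is now known to be achievable in polynomial time \cite{MNS16,YP}, but by a different procedure, and the analysis of BP itself has remained open (see the survey \cite{Abbe}). There are two obstacles. First, a random initialization has correlation only $n^{-1/2}$ with the labels, so BP must run long after its messages have begun to travel around cycles. Second, when the signal emerges, the messages are not posterior probabilities for any observation, which is the setting of the existing convergence theorems.

In this work we overcome both obstacles, and prove the conjecture for small random initializations whenever the degree exceeds an absolute constant.

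\subsection{Background: Belief propagation and the broadcast tree}
Let $V$ be the vertex set of $G$, and let $I$ consist of $V$ together with the directed edges $i\to j$ of $G$. The state of BP is a vector $x\in\R^I$ of half log-likelihood ratios. With $f(h):=\tanh^{-1}(\theta\tanh h)$, the update of \cite{DKMZ} is $x^{t+1}=F(x^t)$, where
\begin{equation}\label{eq:bp}
F(x)_{i\to j}=\sum_{k\in\partial i\setminus j}f(x_{k\to i})-\frac{d\theta}{n}\sum_{k\in V}\tanh x_k,
\qquad
F(x)_{i}=\sum_{k\in\partial i}f(x_{k\to i})-\frac{d\theta}{n}\sum_{k\in V}\tanh x_k .
\end{equation}
The last term is the usual field accounting for the non-edges. The estimated mean of $\sigma_i$ at time $t$ is $\nu_i^t:=\tanh x_i^t$. The point $x=0$ is the \emph{uninformative fixed point}. Since $\sigma$ and $-\sigma$ cannot be told apart, an estimate $\hat\sigma\in\{\pm1\}^n$ is judged by its \emph{overlap} $\ov(\hat\sigma):=|\frac1n\sum_i\sigma_i\hat\sigma_i|$.

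Near a typical vertex, the labelled graph looks like the \emph{broadcast tree}. This is a Galton--Watson tree with Poisson$(d)$ offspring in which the root $o$ has a uniform label and each child copies the label of its parent with probability $(1+\theta)/2$. Fix $\alpha\in(0,\infty]$, put $x_v=\alpha\sigma_v$ at the vertices of depth $k$, and compute upwards by $x_u=\sum_{v\text{ child of }u}f(x_v)$. We record the output relative to the true label:
\[ H_k(\alpha):=\sigma_o x_o,\qquad X_k(\alpha):=\tanh H_k(\alpha). \]
The choice $\alpha=\infty$ gives the exact posterior of $\sigma_o$ given the labels at depth $k$, and we write $H_k^*,X_k^*$ for this case. The variables $X_k^*$ converge in $L^2$ to a limit $X^*$ (Lemma~\ref{lem:calib}).

\subsection{Our Results}
\begin{defn}
Fix $\gamma>1/2$. The \emph{small random initialization} takes the coordinates of $x^0$ to be independent $N(0,n^{-2\gamma})$ variables, independent of everything else. Its \emph{escape time} is $t_*:=(\gamma+\frac12)\log_\lambda n$.
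\end{defn}

\begin{theorem}\label{thm:main}
There is an absolute constant $d_0$ such that the following holds for all $d\ge d_0$, all $\theta$ with $d\theta^2>1$, and all $\gamma>1/2$. For some $c=c(d,\theta,\gamma)>0$, run BP from the small random initialization for $t=t(n)$ steps, where $t-t_*\to\infty$ and $t\le t_*+c\log n$. Then:
\begin{enumerate}
\item BP computes the posterior correlations:
\[ \frac1{n^2}\sum_{i,j}\E\Big[\big(\E[\sigma_i\sigma_j\mid G]-\nu_i^t\nu_j^t\big)^2\Big]\to0 . \]
\item BP has optimal overlap: $\ov(\sign\nu^t)\to\E|X^*|$ in probability, whereas every estimator $\hat\sigma$ satisfies $\Pr(\ov(\hat\sigma)>\E|X^*|+\delta)\to0$ for all $\delta>0$.
\end{enumerate}
\end{theorem}
For example, one may take $t=\lceil t_*+\log\log n\rceil$, for a total of $O(n\log n)$ operations. The constant $d_0$ does not grow as $\lambda$ approaches the threshold. Theorem~\ref{thm:main} follows from two results, one for each of the obstacles above. The first holds at every degree. It says that randomly initialized BP behaves as if it had been started from $\alpha\sigma$ at a suitable time $t_0$.

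\begin{theorem}\label{thm:reduction}
Let $\lambda>1$ and $\gamma>1/2$. There are $c>0$, a deterministic time $t_0$ with $t_*-t_0\to\infty$, and a random $\alpha$ with $0<|\alpha|\le1$, such that $(\lambda^{t_*-t_0}|\alpha|)^{-1}$ is bounded in probability and, for every Lipschitz $\xi:[-1,1]\to\R$,
\[ \max_{t_*\le t\le t_*+c\log n}\Big|\frac1n\sum_i\xi\big(\sign(\alpha)\sigma_i\nu_i^t\big)-\E\,\xi\big(X_{t-t_0}(|\alpha|)\big)\Big|\to0 \]
in probability. The expectation is over the tree, with $\alpha$ held fixed.
\end{theorem}

The second says that on the tree, an arbitrarily weak boundary field is as good as an infinite one.

\begin{theorem}\label{thm:tree}
Let $d\ge d_0$ and $\lambda>1$. There are $C,c>0$, depending only on $d$ and $\theta$, such that for all $\alpha\in(0,1]$ and $k\ge0$,
\[ \E\big(X_k(\alpha)-X_k^*\big)^2\le C(\lambda^k\alpha)^{-c}. \]
\end{theorem}

\begin{remark}[The size of the initialization]
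The condition $\gamma>1/2$ has a simple meaning for the linearized iteration. There the noise has size $n^{-\gamma}\lambda^{t/2}$ and the signal has size $n^{-\gamma-1/2}\lambda^t$, so $\gamma>1/2$ is the range in which the signal is the first to reach order one.
\end{remark}

\begin{remark}[What is not proved]
We do not treat initializations with $\gamma\le1/2$, and we do not show that the iterates converge to a fixed point after the stated time window. We also leave open the degrees $d<d_0$, and we have not computed $d_0$. For those degrees only Theorem~\ref{thm:tree} is missing, and it concerns a recursion on distributions of one real variable.
\end{remark}

\textbf{Techniques: } Relative to the true labels, BP on the tree has couplings of both signs, so its update is neither monotone nor concave. We recover both properties for one scalar, the \emph{skill} $y=1-\E(1-X)^2$. In the Gaussian limit, among inputs of equal skill the calibrated one gives the \emph{worst} output. Hence $y$ is bounded below by a monotone concave recursion. At finite degree, the gain from miscalibration absorbs the errors of the Gaussian approximation, uniformly down to the threshold. On the finite graph, the difficulty is that a perturbation can grow at rate $d|\theta|$, much faster than the signal, which grows at rate $\lambda$. We show that the nonlinearity is felt only on a sparse set of edges, and that perturbations passing through any sparse set grow only at rate $\sqrt\lambda$.

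\subsection{Related Work}
The linearization of BP at $x=0$ is governed by the non-backtracking matrix \cite{Redemption}. Bordenave, Lelarge and Massouli\'e \cite{BLM} determined its leading eigenvalues, and Abbe and Sandon \cite{AS} analyzed a linearized variant of BP. These algorithms achieve positive overlap for all $\lambda>1$, but their guarantees do not give the optimal overlap. The norm bound of \cite{BLM} is the one deep result that we use.

The closest earlier work is that of Mossel, Neeman and Sly \cite{MNS16}. They remove a ball around each vertex, partition the rest of the graph with a separate algorithm, and run BP inside the ball. They proved that this is optimal for large $\lambda$. The required result on trees was extended by Abbe, Cornacchia, Gu and Polyanskiy \cite{ACGP}, and then to all $\lambda>1$ by Yu and Polyanskiy \cite{YP}, whose theorem also covers BP with side information. These results concern posteriors given noisy observations, for which $\E X=\E X^2$. Our boundary condition has $\E X\approx\alpha$ and $\E X^2\approx\alpha^2$, so they do not apply to it. The contraction step in our Section~\ref{sec:strong} adapts the Bhattacharyya-coefficient argument of \cite{ACGP} to uncalibrated messages.

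The idea of starting BP very close to the uninformative point, so that it begins as a power iteration, is due to Coja-Oghlan, Mossel and Vilenchik \cite{CMV}, who studied $3$-colouring of graphs with a regular planted structure. In the dense model of $\mathbb Z_2$ synchronization, Li, Fan and Wei \cite{LFW} proved that approximate message passing with adaptively scaled denoisers succeeds from a random start. Their analysis relies on the Gaussian noise matrix. Gaussian expansions of tree recursions at large degree were used by Sly \cite{Sly}, and the concavity of the calibrated Gaussian recursion was proved in \cite{DAM}. Concavity was used to show that BP forgets its boundary condition by Dembo and Montanari \cite{DM}, in ferromagnetic models, where the update itself is monotone.

\section{Convergence on the Tree from a Weak Boundary Field}
In this section we prove Theorem~\ref{thm:tree}. We split it into two cases: large $\lambda$ (Theorem~\ref{thm:strong}), and bounded $\lambda$ with small $\theta$ (Theorem~\ref{thm:weak}). We fix $\alpha\in(0,1]$ and write $H_k,X_k$ for $H_k(\alpha),X_k(\alpha)$. Since $f$ is odd,
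\begin{equation}\label{eq:rde}
H_{k+1}\overset{d}{=}\sum_{i=1}^{\mathrm{Poi}(d)}J_i\,f(H_k^{(i)}),
\end{equation}
where the $J_i\in\{\pm1\}$ have mean $\theta$, the $H_k^{(i)}$ are copies of $H_k$, and all variables are independent. The pair $(H_k,H_k^*)$ satisfies the same recursion, with common signs. Its law is unchanged by $\theta\mapsto-\theta$, so in this section we assume $\theta>0$.

\subsection{Calibration}
Define
\[ y_k:=\E[2X_k-X_k^2],\qquad Q_k:=\E(X_k^*)^2,\qquad\Delta_k:=\E(X_k-X_k^*)^2 . \]

\begin{lemma}\label{lem:calib}
If $\xi(-u,-v)=-\xi(u,v)$ and $\xi(X_k,X_k^*)$ is integrable, then
\begin{equation}\label{eq:calib}
\E\big[(1-X_k^*)\,\xi(X_k,X_k^*)\big]=0 .
\end{equation}
In particular $\E X_k^*=Q_k$, $\E X_k=\E X_kX_k^*$ and $\Delta_k=Q_k-y_k$. Moreover $X_k^*$ converges in $L^2$ to some $X^*$, and $Q_k$ decreases to $q_*:=\E(X^*)^2\ge1-1/\lambda$.
\end{lemma}
\begin{proof}
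Let $\mathcal F_k$ be generated by the tree and the labels at depth at least $k$. Then $\sigma_oX_k$ is $\mathcal F_k$-measurable and $\sigma_oX_k^*=\E[\sigma_o\mid\mathcal F_k]$. The left side of \eqref{eq:calib} equals $\E[(\sigma_o-\sigma_oX_k^*)\,\xi(\sigma_oX_k,\sigma_oX_k^*)]$, which is zero. Convergence and monotonicity hold because $\sigma_oX_k^*$ is a reversed martingale. Finally, let $S_k$ be $(d\theta)^{-k}$ times the sum of the labels at depth $k$. Then $\E\sigma_oS_k=1$ and $\E S_k^2=1+\lambda^{-1}\E S_{k-1}^2\le\lambda/(\lambda-1)$. By Cauchy--Schwarz, $Q_k\ge1/\E S_k^2$.
\end{proof}

\subsection{Large signal-to-noise ratio}\label{sec:strong}
Here we follow the exponential loss $Z_k:=\E e^{-H_k}$ and its analogue $Z_k^*$. By \eqref{eq:rde},
\begin{equation}\label{eq:Z}
-\log Z_{k+1}=d\,\E\big[1-\ell_{\theta^2}(X_k)\big],\qquad\text{where }\ \ell_p(s):=\frac{1-ps}{\sqrt{1-ps^2}},
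\end{equation}
and the same holds with stars. Note that $\ell_1(\tanh h)=e^{-h}$.

\begin{theorem}\label{thm:strong}
There is an absolute constant $\lambda_0$ such that the bound of Theorem~\ref{thm:tree} holds whenever $\lambda\ge\lambda_0$.
\end{theorem}
\begin{proof}
Let $\mu=\E H_k$, $v=\E H_k^2$ and $z=-\log Z_k\le\mu$, with primes denoting the values at depth $k+1$. Since $\theta\sech^2h\le f'(h)\le\theta$, we have $|f(h)|\le\theta|h|$ and $|f(h)-\theta h|\le\theta h^2$. So \eqref{eq:rde} gives
\begin{equation}\label{eq:muv}
|\mu'-\lambda\mu|\le\lambda v,\qquad v'\le(\mu')^2+\lambda v .
\end{equation}
Let $s=\tanh h$ and $p\in[0,1]$. If $h\le0$, then $\ell_p(s)$ is convex in $p$, so $1-\ell_p(s)\ge p(1-e^{-h})$. If $h\ge0$, then $s\ge1-e^{-h}$, and both $\ell_p(s)\le\sqrt{1-ps}\le1-ps/2$ and $\ell_p(s)\le\frac{1-ps}{1-ps^2}\le1-p(s-s^2)$. Substituting in \eqref{eq:Z}, and using $\E(1-e^{-H_k})_+\le1-e^{-\sqrt v}$, we get
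\begin{equation}\label{eq:zlower}
z'\ge\lambda(1-e^{-z}-v),\qquad z'\ge\lambda\Big(1-e^{-z}-\tfrac12\big(1-e^{-\sqrt v}\big)\Big).
\end{equation}

Let $\eta=1/80$ and let $T$ be the first depth at which $\mu>\eta$. We claim that $v\le1.5\mu^2$ and $z\ge0.9\mu$ at all depths up to $T$. At depth $0$ we have $\mu=z=\sqrt v=\alpha$. If the claim holds at a depth before $T$, then \eqref{eq:muv} gives $|\mu'/(\lambda\mu)-1|\le1.5\mu$ and $v'\le(1+6/\lambda)(\mu')^2$, and the first bound in \eqref{eq:zlower} gives $z'\ge\lambda(z-2\mu^2)$. Hence $z'/\mu'\ge z/\mu-4\mu$. For $\lambda\ge12$ the mean at least doubles at each of these steps, so its values before $T$ sum to at most $2\eta$. The claim follows. We also get $\mu\ge(1-3\eta)\lambda^k\alpha$ at each depth $k\le T$, so $T\le\log_\lambda(1/\alpha)+1$.

At depth $T$ we have $\sqrt v\le1.5z$, hence $1-e^{-\sqrt v}\le1.5(1-e^{-z})$. The second bound in \eqref{eq:zlower} gives $z'\ge\frac\lambda4(1-e^{-0.9\eta})$. Thus $Z_{T+1}\le0.4$ if $\lambda_0$ is large.

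It remains to prove contraction. We have $\ell_p'(s)=-p(1-s)(1-ps^2)^{-3/2}$. For $k\ge1$, applying \eqref{eq:calib} to $\xi(u,v)=\int_v^u(1-ps^2)^{-3/2}ds$ gives
\[ \E\ell_p(X_k)-\E\ell_p(X_k^*)=p\,\E\int_{X_k^*}^{X_k}\frac{s-X_k^*}{(1-ps^2)^{3/2}}\,ds . \]
(All terms are integrable, as $|H_k|$ and $|H_k^*|$ are at most a constant times the degree of the root.) The integral is nonnegative and increasing in $p$. Comparing $p=\theta^2$ with $p=1$, we find
\[ 0\le\log(Z_{k+1}/Z_{k+1}^*)\le\lambda(Z_k-Z_k^*),\qquad Z_k-Z_k^*\ge\Delta_k/2 . \]
By \eqref{eq:calib} again, $\E\ell_p(X_k^*)=\E\sqrt{1-p(X_k^*)^2}\le1-pQ_k/2$, so $Z_{k+1}^*\le e^{-(\lambda-1)/2}$. If $Z_k\le0.4$ and $\lambda_0$ is large, it follows that $Z_{k+1}\le e^{1/2-\lambda/10}\le1/(2\lambda)$, and then
\[ Z_{k+1}-Z_{k+1}^*\le Z_{k+1}\log(Z_{k+1}/Z_{k+1}^*)\le\tfrac12(Z_k-Z_k^*) . \]
So $\Delta_k\le2^{T+1-k}$ for $k>T$. Since $\Delta_k\le4$ always, the theorem follows.
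\end{proof}

\subsection{The Gaussian recursion}
In the rest of this section $1<\lambda\le\lambda_0$, and the constants $c,C>0$ and those hidden in $O(\cdot)$ depend only on $\lambda_0$. With $W\sim N(0,1)$, define
\[ \phi(h):=2\tanh h-\tanh^2h,\qquad Y(a,s):=\E\,\phi(a+\sqrt sW),\qquad g(y):=Y(\lambda y,\lambda y). \]
If $X_k$ has moments $m=\E X_k$ and $q=\E X_k^2$, then for small $\theta$ the variable $H_{k+1}$ is roughly $N(\lambda m,\lambda q)$. So the skill $y=2m-q$ is mapped to roughly $Y(\lambda m,\lambda q)$. The next lemma shows that for a given skill, the calibrated case $m=q$ is the worst one.

\begin{lemma}\label{lem:gauss}
We have $g(0)=0$, $g'(0)=\lambda$, and on $[0,1]$ both $g'\ge c$ and $-C\le g''\le-c$. If $y=2m-q$ and $q$ lie in $[0,1]$, then
\begin{equation}\label{eq:gain}
Y(\lambda m,\lambda q)\ge g(y)+c\,(q-y)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $w=\sech^3$ and $K(b,s)=\E\,w(b+\sqrt sW)$. Then $\phi'=2e^{-h}w$. For $h\sim N(a,s)$ we have $\partial_aY=\E\phi'(h)$, $\partial_sY=\frac12\E\phi''(h)$ and $\E[e^{-h}\xi(h)]=e^{s/2-a}\,\E\,\xi(h-s)$. Therefore
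\begin{equation}\label{eq:Yderiv}
\partial_aY=2e^{s/2-a}K(a-s,s),\qquad\partial_sY=e^{s/2-a}\,(\partial_bK-K)(a-s,s).
\end{equation}
Since $K$ is even in $b$, this gives $g'(y)=\lambda e^{-\lambda y/2}K(0,\lambda y)$. The function $K(0,\cdot)$ is smooth, positive and decreasing, which proves the statements about $g$.

The function $w'$ is odd, negative on $(0,\infty)$, and has $w''(0)<0$. Pairing the points $\pm h$ in the Gaussian integral shows that $\partial_bK(b,s)<0$ for $b>0$ and $\partial_b^2K(0,s)<0$, for every $s\ge0$. So $-\partial_bK(b,s)/b$ extends to a positive continuous function, and is bounded below on compact sets. By \eqref{eq:Yderiv}, for $v,s\in[0,\lambda_0]$,
\[ \frac{d}{ds}\,Y\Big(\frac{v+s}2,s\Big)=e^{-v/2}\,\partial_bK\Big(\frac{v-s}2,s\Big) \]
has the sign of $s-v$ and absolute value at least $c|s-v|$. Integrating from $s=v=\lambda y$ to $s=\lambda q$ proves \eqref{eq:gain}.
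\end{proof}

\subsection{Finite degree}
Near the threshold $q_*$ is arbitrarily small, so an additive error $O(\theta^2)$ in the Gaussian approximation would be useless. We need errors that vanish both at the uninformative point and at the optimal one.

\begin{lemma}\label{lem:onestep}
If $\theta$ is smaller than a constant depending only on $\lambda_0$, and $y_k\ge0$, then
\begin{align}
y_{k+1}&\ge g(y_k)-C\theta^2y_k^2,\label{eq:A}\\
\Delta_{k+1}&\le g(Q_k)-g(y_k)+C\theta^2Q_k\Delta_k.\label{eq:B}
\end{align}
Moreover $|Q_{k+1}-g(Q_k)|\le C\theta^2Q_k^2$ for every $k$.
\end{lemma}
\begin{proof}
We drop the index $k$ and put $m=\E X$ and $q=\E X^2$. For a smooth function $\xi$, let $\|\xi\|_j$ be the largest sup norm of its derivatives of order $0,\dots,j$. Define
\[ \cL\xi(h):=d\,\E\big[\xi(h+Jf(H))-\xi(h)\big],\qquad\cG\xi:=\lambda\big(m\xi'+\tfrac q2\xi''\big),\qquad\cR:=\cL-\cG, \]
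and define $\cL^*,\cG^*,\cR^*$ in the same way from $H_k^*$. These are convolution operators, so they commute. The exponential of a nonnegative combination of $\cL,\cG,\cL^*,\cG^*$ averages over a random shift, and so does not increase any $\|\cdot\|_j$. By \eqref{eq:rde}, $y_{k+1}=e^{\cL}\phi(0)$ and $Q_{k+1}=e^{\cL^*}\phi(0)$. Also $e^{\cG}\phi(0)=Y(\lambda m,\lambda q)$ and $e^{\cG^*}\phi(0)=g(Q)$.

\emph{The remainder.} Fix $h$, and let $\Xi_e$ and $\Xi_o$ be the even and odd parts of $\Xi(x):=\xi(h+\tanh^{-1}x)$. Then $\cL\xi(h)=\E S(X)$ and $\cR\xi(h)=\E\rho(X)$, where
\begin{equation}\label{eq:S}
S(s):=d\big[\Xi_e(\theta s)-\Xi(0)+\theta\,\Xi_o(\theta s)\big],\qquad\rho(s):=S(s)-\lambda\big(s\,\Xi'(0)+\tfrac{s^2}2\,\Xi''(0)\big).
\end{equation}
For $\theta\le1/2$, Taylor's theorem gives $\rho(0)=0$ and $|\rho'(s)|\le C\theta^2s^2\|\xi\|_4$. Hence
\begin{equation}\label{eq:R}
\|\cR\xi\|_j\le C\theta^2q\,\|\xi\|_{j+4},\qquad\|(\cR-\cR^*)\xi\|_j\le C\theta^2\sqrt{\Delta(q+Q)}\,\|\xi\|_{j+4}.
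\end{equation}
It follows that for every convex combination $\mathcal A$ of $\cL$ and $\cG$,
\begin{equation}\label{eq:near0}
|e^{\mathcal A}\xi(0)-\xi(0)|\le\|\mathcal A\xi\|_0\le C(|m|+q)\|\xi\|_4 .
\end{equation}

\emph{Proof of \eqref{eq:A}.} For $\xi=\phi$ and $h=0$ we have $\Xi(x)=2x-x^2$, so $\cR\phi(0)=0$ exactly. Apply \eqref{eq:near0} to $\cR\phi$ in the identity $e^{\cL}-e^{\cG}=\int_0^1e^{\cG+\tau\cR}\,\cR\,d\tau$. This gives
\[ |y_{k+1}-Y(\lambda m,\lambda q)|\le C\theta^2q(|m|+q). \]
The same bound with stars is the last claim of the lemma. Since $q(|m|+q)\le C(y^2+(q-y)^2)$, the gain in \eqref{eq:gain} absorbs the term $(q-y)^2$ when $\theta$ is small, and \eqref{eq:A} follows.

\emph{Proof of \eqref{eq:B}.} As $y\ge0$, we have $\Delta\le Q$ and so $q\le4Q$. By Lemma~\ref{lem:calib} and Cauchy--Schwarz, $|m-Q|=|\E X_k^*(X-X_k^*)|\le\sqrt{\Delta Q}$ and $|q-Q|\le3\sqrt{\Delta Q}$. Put $\cD=\cL-\cL^*$ and $\cD_0=\cG-\cG^*$. Then
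\begin{equation}\label{eq:D}
\|\cD_0\xi\|_j\le C\sqrt{\Delta Q}\,\|\xi\|_{j+2},\qquad\|(\cD-\cD_0)\xi\|_j\le C\theta^2\sqrt{\Delta Q}\,\|\xi\|_{j+4}.
\end{equation}
We compare the two Taylor expansions
\begin{align*}
y_{k+1}-Q_{k+1}&=\cD e^{\cL^*}\phi(0)+\int_0^1(1-\tau)\,e^{\cL^*+\tau\cD}\,\cD^2\phi(0)\,d\tau,\\
Y(\lambda m,\lambda q)-g(Q)&=\cD_0e^{\cG^*}\phi(0)+\int_0^1(1-\tau)\,e^{\cG^*+\tau\cD_0}\,\cD_0^2\phi(0)\,d\tau .
\end{align*}
The integrals differ by $O(\theta^2\Delta Q)$. Indeed, \eqref{eq:D} lets us replace $\cD^2$ by $\cD_0^2$ at this cost. Since $\|\cD_0^2\phi\|_4=O(\Delta Q)$, \eqref{eq:R} then lets us replace the exponent at the same cost. By \eqref{eq:Yderiv}, the first-order Gaussian term is
\[ \cD_0e^{\cG^*}\phi(0)=g'(Q)\big(2(m-Q)-(q-Q)\big)=-g'(Q)\Delta . \]

For the other first-order term, use \eqref{eq:S} with $\xi=e^{\cL^*}\phi$ and $h=0$. For $x=\tanh u$, differentiating $\Xi(x)=\E\phi(H_{k+1}^*+u)$ gives
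\[ \Xi'(x)=2(1-x)\,\Gamma(x),\qquad\Gamma(x):=e^{\cL^*}\xi_u(0),\qquad\xi_u(h):=e^{-h}\,\frac{w(h+u)}{w(u)}, \]
where $w=\sech^3$. By \eqref{eq:calib}, the law of $H_{k+1}^*$ weighted by $e^{-h}$ is a symmetric measure, so $\Gamma$ is even. Hence $S'(s)=2\lambda(1-s)\Gamma(\theta s)$, and another use of \eqref{eq:calib} gives
\begin{equation}\label{eq:bregman}
\cD e^{\cL^*}\phi(0)=\E[S(X)-S(X_k^*)]=-2\lambda\,\E\int_{X_k^*}^{X}(s-X_k^*)\,\Gamma(\theta s)\,ds .
\end{equation}
For $|x|\le\theta$, the function $(\xi_u+\xi_{-u})/2-\xi_0$ vanishes at $0$ and has $\|\cdot\|_4$-norm $O(\theta^2)$. So $\Gamma(x)=\Gamma(0)+O(\theta^2Q)$ by the starred version of \eqref{eq:near0}. By the starred version of \eqref{eq:R}, $\Gamma(0)=e^{\cG^*}\xi_0(0)+O(\theta^2Q)$, and $e^{\cG^*}\xi_0(0)=g'(Q)/\lambda$. Thus \eqref{eq:bregman} equals $-g'(Q)\Delta+O(\theta^2\Delta Q)$.

Altogether $\Delta_{k+1}=g(Q)-Y(\lambda m,\lambda q)+O(\theta^2\Delta Q)$, and \eqref{eq:gain} completes the proof.
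\end{proof}

\begin{theorem}\label{thm:weak}
There is an absolute constant $\theta_0>0$ such that the bound of Theorem~\ref{thm:tree} holds whenever $1<\lambda\le\lambda_0$ and $\theta\le\theta_0$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:gauss}, $g$ lies above its chords with a margin:
\begin{equation}\label{eq:chord}
g(y)\ge\frac yQ\,g(Q)+\frac c2\,y(Q-y)\qquad(0\le y\le Q\le1,\ Q>0).
\end{equation}
Let $\tilde g(y)=g(y)-C\theta^2y^2$ be the right side of \eqref{eq:A}. For small $\theta_0$ it is an increasing map of $[0,1]$ into itself. Since $y_0\ge\tanh\alpha\ge\alpha/2$, induction shows that $y_k$ is at least the $k$th iterate of $\tilde g$ at $\alpha/2$. In particular $y_k\ge0$.

Passing to the limit in Lemma~\ref{lem:onestep} gives $g(q_*)\ge q_*-C\theta^2q_*^2$. Using \eqref{eq:chord} with $Q=q_*$ and decreasing $\theta_0$, we obtain
\[ \tilde g(y)\ge(1+cq_*/8)\,y\qquad\text{for }0\le y\le q_*/2 . \]
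So the iterates grow geometrically until they pass $q_*/2$, and then stay above $q_*/2$. Also $\tilde g(y)\ge\lambda y(1-O(y))$, and a geometrically growing sequence has a sum comparable to its last term. Hence $y_k\ge q_*/2$ for all $k\ge\log_\lambda(1/\alpha)+k_0$, where $k_0$ depends only on $d$ and $\theta$. Increase $k_0$ so that $Q_{k_0}\le2q_*$.

Since $Q_{k+1}\le Q_k$, we have $g(Q_k)/Q_k\le1+C\theta^2Q_k$. Now combine \eqref{eq:B} with \eqref{eq:chord} for $Q=Q_k$. For $k\ge\log_\lambda(1/\alpha)+k_0$ and small $\theta_0$,
\[ \Delta_{k+1}\le\Big(1-\frac c2\,y_k+2C\theta^2Q_k\Big)\Delta_k\le(1-cq_*/8)\,\Delta_k . \]
This proves the bound. Every condition imposed on $\theta_0$ involved only $c$ and $C$, because the factor $q_*$ cancels.
\end{proof}

Theorem~\ref{thm:tree} follows with $d_0=\lambda_0/\theta_0^2$, since $d\ge d_0$ forces $\lambda\ge\lambda_0$ or $|\theta|\le\theta_0$.

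\section{Escape from the Uninformative Fixed Point}
In this section we prove Theorem~\ref{thm:reduction} and deduce Theorem~\ref{thm:main}. The sign of $\theta$ is again arbitrary, and constants may depend on $d,\theta,\gamma$. We write $X\prec Y$, or $X=\Op(Y)$, if for each $\eta>0$, with high probability (w.h.p.) $|X|\le n^\eta Y$ holds simultaneously for all values of the free parameters. For vectors and matrices this refers to the norm. On $\R^I$ we use the inner product $\langle x,y\rangle=\frac1n\sum_ex_ey_e$ and its norm $\|\cdot\|$, and $r\otimes l$ is the map $x\mapsto r\langle l,x\rangle$. W.h.p.\ $|I|=O(n)$, so $\|x\|=O(\|x\|_\infty)$.

\subsection{Background: Non-backtracking walks}
Let $\chi_1\in\R^I$ be the all-ones vector, and let $\chi_2$ equal $\sigma_i$ on the coordinates $i$ and $i\to j$. Define
\[ (Bx)_{i\to j}=\sum_{k\in\partial i\setminus j}x_{k\to i},\qquad(Bx)_i=\sum_{k\in\partial i}x_{k\to i},\qquad\Pi x=\Big(\frac dn\sum_{k\in V}x_k\Big)\chi_1 . \]
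The Jacobian of $F$ at $0$ is $M:=\theta U$, where $U:=B-\Pi$. The restriction $B_0$ of $B$ to the directed edges is the non-backtracking matrix. We use the following results of Bordenave, Lelarge and Massouli\'e. The first two are standard consequences of exploring neighborhoods, and the third is their main norm estimate.

\begin{fact}[{\cite[Lemmas 29--30, Propositions 36 and 20]{BLM}}]\label{fact:blm}
There is $c_0\in(0,1/2)$ such that the following hold for every small enough $\kappa_0>0$, with $K=\lfloor\kappa_0\log n\rfloor$.
\begin{enumerate}
\item $\|B^k\chi_1\|_\infty\prec d^k$ for $k\le K$.
\item Let $\tau$ be a function of the labelled ball of radius $K$, with $|\tau|\le1$, and let $\bar\tau$ be its expectation at the root of the broadcast tree. Then $\E|\frac1n\sum_i\tau(G,i)-\bar\tau|=O(n^{-c_0})$, uniformly in $\tau$.
\item Let $\ell\sim\kappa\log n$ for a fixed $\kappa\in(0,\kappa_0]$. Then $\|B_0^\ell x\|\prec d^{\ell/2}\|x\|$ for all $x$ orthogonal to the edge reversals of $B_0^\ell\chi_1$ and $B_0^\ell\chi_2$.
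\end{enumerate}
\end{fact}

Put $\Lambda:=4d$ and $\omega:=n^{-c_0/5}$, and fix $\kappa_0$ so small that $\omega\le\Lambda^{-20K}$. With $\mu_1=d$ and $\mu_2=d\theta$, define the approximate right and left eigenvectors
\[ r_{a,k}:=\mu_a^{-k}B^k\chi_a,\qquad l_{a,k}:=\mu_a^{-k}(B^T)^k(\chi_a\one_V)\qquad(a=1,2). \]
For $k\ge1$, the vector $l_{a,k}$ vanishes on $V$, and $l_{a,k}(i\to j)=\mu_a^{-1}r_{a,k-1}(j\to i)$. Also
\begin{equation}\label{eq:PiB}
\Pi B^k=d^{k+1}\,\chi_1\otimes l_{1,k}.
\end{equation}
The next lemma collects routine estimates, which are verified in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
For $a,b\in\{1,2\}$ and $j+k\le K$:
\begin{enumerate}
\item $\|B^k\|\prec d^k$, and $\|r_{a,k}\|_\infty,\|l_{a,k}\|_\infty\prec(d/|\mu_a|)^k$.
\item $\|r_{a,k}-r_{a,k-1}\|,\|l_{a,k}-l_{a,k-1}\|\prec(\sqrt d/|\mu_a|)^k$ for $k\ge1$. Hence $\|r_{a,k}\|,\|l_{a,k}\|\prec1$.
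\item $\langle l_{a,j},r_{b,k}\rangle=\one(a=b)+\Op(\omega)$.
\item $(B+\Pi)^k$ has operator norm $\Op(\Lambda^k)$ for both $\|\cdot\|$ and $\|\cdot\|_\infty$. Hence $F^k$ is $\Op(\Lambda^k)$-Lipschitz in both norms.
\end{enumerate}
\end{lemma}

\subsection{The linearized iteration}
We first show that the non-edge field removes the leading eigenvalue $d$ of $B$, and that walks which start or end in a sparse set grow only at rate $\sqrt d$. For $S\subseteq I$, we also write $\one_S$ for the projection onto the coordinates in $S$.

\begin{lemma}\label{lem:linear}
Let $\ell=\lfloor\kappa\log n\rfloor$ for a fixed $\kappa\in(0,\kappa_0]$. Then
\begin{equation}\label{eq:M}
M^\ell=\lambda^\ell\,r_{2,\ell}\otimes l_{2,\ell}+\Op(\lambda^{\ell/2}).
\end{equation}
Moreover, for all $k\le K$ and $S\subseteq I$,
\begin{equation}\label{eq:sparse}
\|\one_SB^k\|+\|B^k\one_S\|\prec d^{k/2}+d^k\sqrt{|S|/n}.
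\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:local}(3), any $x$ can be written as $c_1\chi_1+c_2\chi_2+x'$, where $x'$ is orthogonal to $l_{1,\ell}$ and $l_{2,\ell}$, and $c_a=\langle l_{a,\ell},x\rangle+\Op(\omega\|x\|)$. Then $\|x'\|\prec\|x\|$. Apply Fact~\ref{fact:blm}(3), with $\ell-1$ in place of $\ell$, to the edge coordinates of $x'$, and use $\|B\|\prec1$ for the last step. This gives
\begin{equation}\label{eq:Bl}
B^\ell=d^\ell\,r_{1,\ell}\otimes l_{1,\ell}+\mu_2^\ell\,r_{2,\ell}\otimes l_{2,\ell}+\Op(d^{\ell/2}).
\end{equation}
With the sup norm bounds of Lemma~\ref{lem:local}(1), this proves \eqref{eq:sparse} for $k=\ell$. For general $k$, fix $\eta>0$ and round $k$ down to the finite grid $\{\lfloor i\eta\log n\rfloor:i\ge0\}$. The leftover factors of $B$ cost $\Op(n^{\eta\log d})$. As $\eta$ is arbitrary, \eqref{eq:sparse} follows.

For \eqref{eq:M}, fix $x$ with $\|x\|=1$ and define numbers $\eta_s=\Op(\Lambda^\ell)$ by $\Pi U^sx=d^{s+1}\eta_s\chi_1$. We use the identity
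\begin{equation}\label{eq:duhamel}
U^t=B^t-\sum_{s<t}B^{t-1-s}\,\Pi\,U^s .
\end{equation}
Applying $\Pi$ and using \eqref{eq:PiB} gives $\eta_t=\langle l_{1,t},x\rangle-\sum_{s<t}\langle l_{1,t-1-s},\chi_1\rangle\eta_s$. Hence, for $t\le\ell$,
\[ \sum_{s\le t}\eta_s=\langle l_{1,t},x\rangle+\Op(\omega\Lambda^\ell), \]
and taking differences gives $|\eta_s|\prec d^{-s/2}$. Now \eqref{eq:duhamel} reads $U^\ell x=B^\ell x-d^\ell\sum_{s<\ell}\eta_s\,r_{1,\ell-1-s}$. Since $\|r_{1,\ell-1-s}-r_{1,\ell}\|\prec d^{-(\ell-s)/2}$, the sum equals $r_{1,\ell}\langle l_{1,\ell},x\rangle+\Op(d^{-\ell/2})$. This cancels the first term of \eqref{eq:Bl}. Multiplying by $\theta^\ell$ proves \eqref{eq:M}.
\end{proof}

\subsection{The nonlinear iteration}
A state of small norm can still have some large coordinates, on which BP is far from linear. The following lemma shows that their effect is no larger than the error already present in \eqref{eq:M}. It holds for all states at once, so we may apply it to states that depend on the whole graph.

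\begin{lemma}\label{lem:block}
Let $\ell=\lfloor\kappa\log n\rfloor$ for a fixed $\kappa\in(0,\kappa_0]$. For all $x,y$ with $\|x\|,\|y\|\le\Lambda^{-3\ell}$,
\begin{equation}\label{eq:block}
F^\ell(x)-F^\ell(y)=\lambda^\ell\,r_{2,\ell}\,\langle l_{2,\ell},x-y\rangle+\Op\big(\lambda^{\ell/2}\|x-y\|\big).
\end{equation}
Moreover $\|F^\ell(x)-M^\ell x\|\prec\Lambda^{3\ell}\|x\|_\infty^3$ for all $x$.
\end{lemma}
\begin{proof}
Let $x_{(s)}=F^s(x)$ and $y_{(s)}=F^s(y)$. The derivatives of $f/\theta$ and of $\tanh$ lie between $\sech^2h$ and $1$. So $x_{(s+1)}-y_{(s+1)}=\theta UD_s(x_{(s)}-y_{(s)})$, where $D_s$ is diagonal with entries in $[0,1]$, and
\[ 1-D_s(e,e)\le\max\big(|x_{(s),e}|,|y_{(s),e}|\big)^2 . \]
Telescoping, $F^\ell(x)-F^\ell(y)-M^\ell(x-y)$ equals
\begin{equation}\label{eq:telescope}
\theta^\ell\sum_{s<\ell}T_s\,(D_s-\mathrm{Id})\,U^s(x-y),\qquad T_s:=UD_{\ell-1}\cdots UD_{s+1}U .
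\end{equation}
Any product of $k$ factors $U$, with factors $D_s$ in between, is bounded entrywise by $(B+\Pi)^k$ and so has norm $\Op(\Lambda^k)$. For $y=0$ we have $\|D_s-\mathrm{Id}\|\prec\Lambda^{2\ell}\|x\|_\infty^2$, which proves the second claim.

For the first, let $S$ be the set of coordinates at which some $x_{(s)}$ or $y_{(s)}$ with $s<\ell$ exceeds $\Lambda^{-\ell}$ in absolute value. These vectors have norm $\Op(\Lambda^{-2\ell})$, so $\sqrt{|S|/n}\prec\Lambda^{-\ell}$. Outside $S$, the entries of $D_s-\mathrm{Id}$ are at most $\Lambda^{-2\ell}$ in absolute value, and they contribute $\Op(\Lambda^{-\ell}\|x-y\|)$ to \eqref{eq:telescope}. For the entries in $S$, it is enough to show that
\[ \|\one_SU^s\|\prec d^{s/2},\qquad\|T_s\one_S\|\prec d^{(\ell-s)/2}, \]
because $|\theta|^\ell d^{\ell/2}=\lambda^{\ell/2}$, and then \eqref{eq:M} gives \eqref{eq:block}.

Expand $U^s$ by \eqref{eq:duhamel}. The term $\one_SB^s$ is bounded by \eqref{eq:sparse}. The others are $\Op(1)$, since $\|\one_SB^j\chi_1\|\prec d^j\Lambda^{-\ell}$. Similarly, expand $T_s$ according to its rightmost factor $\Pi$. The term with no such factor is bounded entrywise by $B^{\ell-s}$, so \eqref{eq:sparse} applies to it. In every other term, the part from that factor onwards is bounded entrywise by some $\Pi B^j$, and $\|\Pi B^j\one_S\|\prec d^{j+1}\|\one_Sl_{1,j}\|\prec d^{j+1}\Lambda^{-\ell}$. So these terms of $T_s\one_S$ are $\Op(1)$ as well.
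\end{proof}

\subsection{Reduction to the tree}
We use Lemma~\ref{lem:block} with two block lengths. Long blocks align the state with the signal, up to a polynomially small relative error. Short blocks then carry it so close to order one that the crude Lipschitz bound suffices for the remaining steps.

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $\varepsilon=n^{-\gamma}$ and $A(t)=\lambda^{t-t_*}=\lambda^t\varepsilon/\sqrt n$. Put $C_1=5\log\Lambda/\log\lambda$. Choose $\kappa\le\kappa_0/(C_1+3)$ so small that $\ell=\lfloor\kappa\log n\rfloor$ satisfies $\Lambda^{20\ell}\le n^{\gamma-1/2}$. Let $J$ be the largest integer with $A(J\ell)\le\Lambda^{-4\ell}$, and put $t_0=(J-1)\ell$. Then $1\le J=O(1)$ and $A(J\ell)\ge\Lambda^{-5\ell}$. Write $r=r_{2,\ell}$, $l=l_{2,\ell}$ and $\beta=\lambda^{-\ell/2}$, so that $\omega\le\Lambda^{-\ell}\le\beta$.

\emph{Step 1: separating signal from noise.} The operator $P_0=r\otimes l/\langle l,r\rangle$ is a projection of norm $\Op(1)$, and $\lambda^{-\ell}M^\ell=P_0+\Op(\beta)$ by \eqref{eq:M}. On the circle $|z-1|=1/2$, the resolvent $P_0/(z-1)+(\mathrm{Id}-P_0)/z$ of $P_0$ is $\Op(1)$. So w.h.p.\ the spectral projection $P$ of $\lambda^{-\ell}M^\ell$ for this circle is defined, and $P=P_0+\Op(\beta)$. It follows that $M^\ell(\mathrm{Id}-P)=\Op(\lambda^{\ell/2})$. Define
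\[ g_j:=M^{j\ell}(\mathrm{Id}-P)x^0,\qquad\rho_j:=x^{j\ell}-g_j\qquad(0\le j\le J). \]
The projection $P$ commutes with $M^\ell$ and depends only on $(G,\sigma)$. Given $(G,\sigma)$, each coordinate of $g_j$ is thus a centered Gaussian with standard deviation $\Op(b_j)$, where $b_j:=\varepsilon\lambda^{j\ell/2}$. Hence $\|g_j\|_\infty\prec b_j$. Since $b_j^2=n^{1/2-\gamma}A(j\ell)\le\Lambda^{-20\ell}A(j\ell)$, we have
\begin{equation}\label{eq:noise}
b_j\le\Lambda^{-12\ell},\qquad\Lambda^{3\ell}b_j^3\le\beta A(j\ell),\qquad b_J\le\beta A(J\ell).
\end{equation}
Define $\zeta$ by $\langle l,Px^0\rangle=\zeta A(0)$. Given $(G,\sigma)$, it is a centered Gaussian with standard deviation $\|P^Tl\|=\|l\|+\Op(\beta)$. We have $\|l\|\prec1$, and $\|l\|\ge\langle l,\chi_2\rangle/\|\chi_2\|$ is w.h.p.\ bounded below by a positive constant. So $|\zeta|\prec1$, and $1/|\zeta|$ is bounded in probability.

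\emph{Step 2: long blocks.} We claim that for $j\le J$,
\[ \rho_j=A(j\ell)\big(\zeta r+\Op(\beta)\big). \]
For $j=0$, this follows from $\rho_0=P\rho_0=P_0\rho_0+\Op(\beta\|\rho_0\|)$. If it holds for some $j<J$, then w.h.p.\ both $g_j$ and $g_j+\rho_j$ have norm at most $\Lambda^{-3\ell}$. By Lemma~\ref{lem:block} and \eqref{eq:noise},
\begin{align*}
\rho_{j+1}&=\big[F^\ell(g_j+\rho_j)-F^\ell(g_j)\big]+\big[F^\ell(g_j)-M^\ell g_j\big]\\
&=\lambda^\ell\big(r\langle l,\rho_j\rangle+\Op(\beta\|\rho_j\|)\big)+\Op(\beta A(j\ell)),
\end{align*}
which gives the claim for $j+1$. Using \eqref{eq:noise} once more, $x^{J\ell}=A(J\ell)(\zeta r+\Op(\beta))$.

Let $\mathcal N$ be the set of numbers $\pm(1+\omega)^{-i}$, $i\ge0$, of absolute value at least $1/n$. Let $\alpha\in\mathcal N$ be closest to $\zeta A(t_0)$. W.h.p.\ $\alpha=\zeta A(t_0)(1+O(\omega))$, so $(\lambda^{t_*-t_0}|\alpha|)^{-1}$ is bounded in probability. Define the \emph{planted trajectory} $p^t:=F^{t-t_0}(\alpha\chi_2)$. By \eqref{eq:block} with $y=0$, also $p^{J\ell}=A(J\ell)(\zeta r+\Op(\beta))$. Thus at time $t=J\ell$,
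\begin{equation}\label{eq:close}
\|x^t\|+\|p^t\|\prec A(t),\qquad\|x^t-p^t\|\prec\beta A(t).
\end{equation}

\emph{Step 3: short blocks.} Choose $0<\kappa'<\kappa$ so small that $\ell'=\lfloor\kappa'\log n\rfloor$ satisfies $\Lambda^{(C_1+1)\ell'}\le\beta^{-1/2}$. By Lemma~\ref{lem:block}, the map $F^{\ell'}$ is $\Op(\lambda^{\ell'})$-Lipschitz on the ball of radius $\Lambda^{-3\ell'}$, and it fixes $0$. So \eqref{eq:close} passes from $t$ to $t+\ell'$ as long as $A(t)\le\Lambda^{-4\ell'}$. After $O(1)$ blocks we obtain \eqref{eq:close} at a time $t_1$ with $\Lambda^{-5\ell'}\le A(t_1)\le\Lambda^{-4\ell'}$, so that $0\le t_*-t_1\le C_1\ell'$. By Lemma~\ref{lem:local}(4),
\[ \|x^t-p^t\|\prec\beta^{1/2}\qquad\text{for }t_*\le t\le t_*+\ell' . \]
In this range $t-t_0\le(C_1+2)\ell\le K$.

\emph{Step 4: the planted trajectory is local.} Let $F_0$ be the update \eqref{eq:bp} without the non-edge field, and for $a\in\mathcal N$ let $v^k(a)=F_0^k(a\chi_2)$. The coordinate $v_i^k(a)$ is a function of the labelled ball of radius $k$ around $i$. At the root of the broadcast tree it equals $\sign(a)\sigma_oH_k(|a|)$, which has a symmetric law. There are $O(n^{c_0/5}\log^2n)$ pairs $(a,k)$ with $k\le K$. By Fact~\ref{fact:blm}(2), Markov's inequality and a union bound, w.h.p.\ all of them satisfy
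\[ \Big|\frac1n\sum_i\tanh v_i^k(a)\Big|\le\omega,\qquad\Big|\frac1n\sum_i\xi\big(\sign(a)\sigma_i\tanh v_i^k(a)\big)-\E\,\xi(X_k(|a|))\Big|\le\omega . \]
In particular we may take $a=\alpha$. The first bound shows that the vectors $e_k=|p^{t_0+k}-v^k(\alpha)|$ satisfy $e_0=0$ and $e_{k+1}\le(B+\Pi)e_k+d\omega\chi_1$ entrywise. Hence $\|e_k\|\prec\omega\Lambda^K$. Together with Step 3, $\|x^t-v^{t-t_0}(\alpha)\|\to0$ in probability, uniformly for $t_*\le t\le t_*+\ell'$. The second bound now proves the theorem with $c=\kappa'/2$.
\end{proof}

\subsection{Optimality of belief propagation}
It remains to compare BP with the true posterior. For $\mathbf i=(i_1,\dots,i_p)\in V^p$, write $\sigma_{\mathbf i}=\sigma_{i_1}\cdots\sigma_{i_p}$, and similarly for other vectors. The next lemma is the usual bound obtained by revealing distant labels \cite{MNS15,MNS16}. We include a proof in Appendix~\ref{app:local}.

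\begin{lemma}\label{lem:genie}
For every fixed $p$, $\ \limsup_n\,n^{-p}\sum_{\mathbf i}\E\big[\E[\sigma_{\mathbf i}\mid G]^2\big]\le q_*^p$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\nu=\nu^t$. Since $t-t_*\to\infty$, we have $\lambda^{t-t_0}|\alpha|\to\infty$ in probability. Theorems~\ref{thm:reduction} and~\ref{thm:tree} and Lemma~\ref{lem:calib} then give, in probability,
\[ \Big|\frac1n\sum_i\sigma_i\nu_i\Big|\to q_*,\qquad\frac1n\sum_i\nu_i^2\to q_*,\qquad\frac1n\sum_i|\nu_i|\to\E|X^*| . \]
Given $G$, the vector $\nu$ is independent of $\sigma$. So for even $p$, expanding the square and using Lemma~\ref{lem:genie},
\begin{equation}\label{eq:ppoint}
n^{-p}\sum_{\mathbf i}\E\big(\E[\sigma_{\mathbf i}\mid G]-\nu_{\mathbf i}\big)^2\le q_*^p-2\,\E\Big(\frac1n\sum_i\sigma_i\nu_i\Big)^p+\E\Big(\frac1n\sum_i\nu_i^2\Big)^p+o(1)=o(1).
\end{equation}
The case $p=2$ is the first claim.

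Let $\hat\sigma$ be any estimator, possibly randomized. By \eqref{eq:ppoint}, for even $p$,
\[ \E\ov(\hat\sigma)^p=n^{-p}\sum_{\mathbf i}\E\big[\hat\sigma_{\mathbf i}\,\E[\sigma_{\mathbf i}\mid G]\big]=\E\Big(\frac1n\sum_i\hat\sigma_i\nu_i\Big)^p+o(1)\le(\E|X^*|)^p+o(1). \]
Markov's inequality with $p$ arbitrarily large gives the upper bound on the overlap. For $\hat\sigma=\sign\nu$, with $\sign0:=1$, the last inequality is an equality up to $o(1)$. The cases $p=2$ and $p=4$ then show that $\ov(\sign\nu)\to\E|X^*|$ in probability.
\end{proof}

\appendix
\section{Background: Local estimates (appendix)}\label{app:local}
\begin{proof}[Proof of Lemma~\ref{lem:local}]
(1) By Fact~\ref{fact:blm}(1), the row sums of $B^k$ are $\Op(d^k)$. Reversing walks shows the same for the column sums. This bounds $\|B^k\|$ and both sup norms.

(2) Let $\tau(G,i)$ be the sum of the squares of $r_{a,k}-r_{a,k-1}$ over the coordinates $i$ and $i\to j$, $j\in\partial i$. On the tree, $r_{a,k}(o)$ is a martingale in $k$. Its $k$th increment is $\mu_a^{-k}$ times a sum of conditionally independent centered terms of variance $d$, one for each vertex at depth $k-1$. So the increment has second moment $d^k/\mu_a^{2k}$. Because the degree is Poisson, $\bar\tau=(1+d)d^k/\mu_a^{2k}$. By (1), w.h.p.\ no value $\tau(G,i)$ is changed by truncation at $n^{c_0/4}$. Fact~\ref{fact:blm}(2) and Markov's inequality, applied to the truncated function, show that w.h.p.\ $\|r_{a,k}-r_{a,k-1}\|^2\le\bar\tau+\omega$ for all $k\le K$. The bound for $l_{a,k}$ follows by edge reversal. The increments are summable because $\mu_a^2>d$.

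(3) We have $\langle l_{a,j},r_{b,k}\rangle=\mu_a^{-j}\mu_b^{-k}\cdot\frac1n\sum_i\tau(G,i)$, where $\tau(G,i)=\chi_a(i)(B^{j+k}\chi_b)_i$. On the tree, $\tau$ has mean $\mu_b^{j+k}\one(a=b)$ and second moment $O(d^{2K})$. So truncation at $\pm n^{c_0/4}$ changes its mean by $O(d^{2K}n^{-c_0/4})=O(\omega)$, and we conclude as in (2).

(4) Expand $(B+\Pi)^k$ into $2^k$ words. By \eqref{eq:PiB}, a word containing $\Pi$ is the rank-one operator $(B^i\chi_1)\otimes(d^{j+1}l_{1,j})$ for some $i,j$, multiplied by scalars of the form $d^{s+1}\langle l_{1,s},\chi_1\rangle$. By (3), w.h.p.\ each such scalar is at most $2d^{s+1}$. So by (1) every word is $\Op((2d)^k)$ in both norms. The Lipschitz bound follows since $|F(x)-F(y)|\le(B+\Pi)|x-y|$ entrywise.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:genie}]
Fix $k\ge1$ and choose $\mathbf i$ uniformly. The labelled balls of radius $k$ around $i_1,\dots,i_p$ converge jointly in law to those of $p$ independent broadcast trees. In particular, w.h.p.\ they are disjoint trees with at most $\log n$ vertices in total. Let $S$ be the set of vertices at distance less than $k$ from one of the centers.

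Given $G$ and the labels outside $S$, the law of $\sigma_S$ has a factor $1+\theta\sigma_u\sigma_v$ for each edge meeting $S$. Each non-edge meeting $S$ contributes a factor proportional to $\exp(-c_n\sigma_u\sigma_v)$, where $c_n=O(1/n)$. Uniformly in $\sigma_S$, the sum of $\sigma_u\sigma_v$ over these non-edges is $O(\log n\cdot|\sum_{v\notin S}\sigma_v|+\log^2n)$, which is w.h.p.\ $o(n)$. So the non-edges change the conditional law by a factor $1+o(1)$, and $\E[\sigma_{\mathbf i}\mid G,\sigma_{V\setminus S}]$ is within $o(1)$ of the product of the $p$ tree posteriors. Its second moment therefore tends to $Q_k^p$. By Jensen's inequality, this bounds the limit superior in the lemma. Now let $k\to\infty$.
\end{proof}

\end{document}
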